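\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}

\title{\LARGE \bf
The Standard Basis is the Worst Case for Integer Programs with an L1-Constraint
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Nonconvex integer programs with a constraint $\|x\|_1\leq\lambda$ of fixed radius are tractable because the $\ell_1$-ball contains few integer points.  This paper asks how many more points the ball can capture when it is rotated and translated.  We consider constraints $\|Ax-b\|_1\leq\lambda$ on $x\in\Z^n$, where $A$ is any matrix that does not decrease Euclidean lengths, such as an orthonormal basis or a tight frame.  We first prove that the sum of $\exp(-t\|Ax-b\|_p^p)$ over the integer points is largest in the standard basis, for all $t>0$ and $0<p\leq2$.  This is a lattice version of the Meyer--Pajor theorem on sections of $\ell_p$-balls, which it contains as a limit.  For integer $\lambda$, it implies that a change of basis multiplies the number of integer points by at most $9\sqrt{\min\{n,\lambda\}}$, and that a deterministic algorithm solves the program within a polynomial factor of the time needed to list the points of the standard ball.  We then prove an exact result: once $n\geq C\lambda^{10}$, no choice of $A$ and $b$ gains a single point, and only the trivial choices avoid losing one.
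\end{abstract}

\section{Introduction}

An L1-constraint is often placed on a linear transform of the decision variable.  In signal processing, for example, one limits the $\ell_1$-norm of the coefficients of a signal in a cosine basis, a wavelet basis, or a redundant tight frame \cite{elad2007,candes2011}.  Quantized signals then lead to the integer program
\begin{equation}
\label{eqn:ip}
\min\{f(x)\ |\ g(x)\leq0,\ \|Ax-b\|_1\leq\lambda,\ x\in\Z^n\},
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$, and $f,g$ are arbitrary functions.  We call $A$ \emph{expansive} if $\|Ax\|_2\geq\|x\|_2$ for all $x\in\R^n$.  Orthonormal bases and normalized tight frames are expansive, and so is any matrix of rank $n$ after division by its least singular value.

Mintz and Aswani \cite{mintz2016} showed that (\ref{eqn:ip}) with $A=\Id$ and $b=0$ can be solved in $n^{O(\lambda^2)}$ oracle steps.  This paper asks whether another basis can make the problem harder.  We show that it cannot.  For integer radii, this holds up to a small polynomial factor in every dimension, and it holds exactly, in terms of oracle steps, when the dimension exceeds a fixed polynomial in the radius.

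\subsection{Integer Points in L1-Balls}

The argument of \cite{mintz2016} counts integer points with Sudakov's minoration.  It needs only that the points are separated in the Euclidean norm, and so it gives the bound $m^{O(\lambda^2)}$ for every expansive $A$.  In the standard basis one can instead count directly.  For integer $\lambda$, the count is the Delannoy number
\begin{equation}
L(n,\lambda)=\sum_{k\geq0}2^k\binom{n}{k}\binom{\lambda}{k},
\end{equation}
which has order $n^\lambda$ for fixed $\lambda$.  The direct count does not survive a rotation.  If $A$ has a normalized Hadamard block of order $\lambda^2$, then there are feasible points with $\lambda^2$ nonzero entries.

Precise high-dimensional counts are available for Euclidean balls and axis-parallel $\ell_p$-balls \cite{mazo1990,elkies1991,dai2026}, where the generating function factors over the coordinates.  The reverse Minkowski theorem \cite{regev2024} bounds Euclidean counts in much more general lattices, but the Euclidean ball of radius $\lambda$ already has order $n^{\lambda^2}$ points of $\Z^n$.  A routine covering argument does better: rounding $Ax-b$ toward zero covers the feasible set by $L(m,\lambda)$ Euclidean balls of radius $\sqrt\lambda$.  This gives $m^{O(\lambda)}$, with a loss in the exponent.  General algorithms for lattice enumeration and integer programming \cite{dadush2011,reis2023,ip2026} have running times at least exponential in $n$.  We are not aware of earlier work that compares the rotated count with $L(n,\lambda)$.

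Let $N$ be the number of $x\in\Z^n$ with $\|Ax-b\|_1\leq\lambda$.  For every expansive $A$, every $b$, and every integer $\lambda\geq1$, we prove
\begin{align}
N&\leq 9\sqrt{\min\{n,\lambda\}}\cdot L(n,\lambda)&&\text{for all }n,\label{eqn:intro1}\\
N&\leq L(n,\lambda)&&\text{for }n\geq C\lambda^{10},\label{eqn:intro2}
\end{align}
where $C$ is an absolute constant.  Neither bound depends on $m$.  We also find all cases of equality in (\ref{eqn:intro2}), and we list the points deterministically at a cost that is a polynomial factor times the right side of (\ref{eqn:intro1}).

\subsection{Lattice Sums and Sections of Lp-Balls}

Meyer and Pajor \cite{meyer1988} proved that coordinate subspaces give the largest sections of the $\ell_p$-ball when $1\leq p\leq2$, and this was later extended to $p<1$ \cite{caetano1992,barthe1995}.  Our main tool is a lattice version of their theorem.  For expansive $A$, $t>0$, and $0<p\leq2$, we show
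\begin{equation}
\label{eqn:lp}
\sum_{x\in\Z^n}e^{-t\|Ax-b\|_p^p}\leq\sum_{x\in\Z^n}e^{-t\|x\|_p^p}.
\end{equation}
The theorem on sections is the limit $t\to0$.  Volume is unchanged by rotations, but lattice sums are not, and so (\ref{eqn:lp}) has content even when $A$ is a square orthogonal matrix.

The proof combines several known ideas.  Writing $e^{-|u|^p}$ as a mixture of Gaussians is a standard approach to sections \cite{eskenazis2018}, and a mixture identity also appears in recent work on the closest vector problem \cite{aggarwal2026}.  Bounding a Gaussian lattice sum through a triangular factorization is familiar from \cite{klein2000,betermin2017}.  We join these two steps using Weyl's majorization inequality \cite{weyl1949} and a convexity property of the theta function due to Faulhuber and Steinerberger \cite{faulhuber2017}.  The passage from sums to counts follows \cite{mazo1990,elkies1991}.

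\subsection{Outline}

Section \ref{section:prelim} fixes notation.  Section \ref{section:main} proves (\ref{eqn:lp}) and (\ref{eqn:intro1}), gives the algorithm for (\ref{eqn:ip}), and treats weighted constraints.  It also shows that an exponent of order $\lambda^2$ is unavoidable for arguments that use only separation.  Section \ref{section:exact} proves (\ref{eqn:intro2}).

\section{Preliminaries}
\label{section:prelim}

We write $[n]=\{1,\ldots,n\}$, $\#V$ for the cardinality of $V$, $e_j$ for the coordinate vectors, and $\cB_p^n$ for the unit $\ell_p$-ball in $\R^n$.  Except in Sect.~\ref{sect:sep}, the matrix $A$ is expansive, and its columns are $a_1,\ldots,a_n$.  For $\lambda>0$ let
\begin{equation}
\cK=\{x\in\R^n:\|Ax-b\|_1\leq\lambda\}.
\end{equation}
For $k\in[n]$, let $N_k$ be the number of integer points in the projection of $\cK$ onto the first $k$ coordinates, so that $N=N_n$.  The \emph{leverage scores} $\tau_1,\ldots,\tau_m$ are the diagonal entries of the orthogonal projection onto the range of $A$.  They lie in $[0,1]$ and sum to $n$.

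Define $B=(A^\top A)^{-1}A^\top$ and $c=Bb$.  Then $BA=\Id$, and $B$ has operator norm at most one because $BB^\top=(A^\top A)^{-1}$.  Hence
\begin{equation}
\label{eqn:center}
x-c=B(Ax-b),\qquad\|x-c\|_2\leq\|Ax-b\|_2.
\end{equation}
Subtracting an element of $A\Z^n$ from $b$ translates $\cK$ and $c$ by an integer vector.  When counting, we may therefore assume $\|c\|_\infty\leq\frac12$, and in that case we call $\cK$ \emph{centered}.  For a threshold $\eta>0$, let
\begin{equation}
\label{eqn:J}
J_i=\{j\in[m]:|B_{ij}|\geq\eta\},\qquad i\in[n].
\end{equation}
All rows and columns of $B$ have $\ell_2$-norm at most one.  So $\#J_i\leq\eta^{-2}$, each $j$ belongs to at most $\eta^{-2}$ of these sets, and each set meets at most $\eta^{-4}$ of the others.

The theta function is $\theta(s)=\sum_{k\in\Z}e^{-sk^2}$ for $s>0$.  It is decreasing and at least one, and $\log\theta$ is convex by H\"older's inequality.  The Fourier transform of a Gaussian is positive, so Poisson summation gives
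\begin{equation}
\label{eqn:shift}
\textstyle\sum_{k\in\Z}e^{-s(k-\zeta)^2}\leq\theta(s)\quad\text{for all }\zeta\in\R.
\end{equation}
A \emph{Gaussian mixture} is a function $\phi(u)=\E\,e^{-Du^2}$, where $D$ is a random variable with values in $(0,\infty)$.  By Bernstein's theorem, $e^{-t|u|^p}$ is a Gaussian mixture for $t>0$ and $0<p\leq2$; see \cite{eskenazis2018}.

Finally, let $\sigma(n,k)=\#\{x\in\Z^n:\|x\|_1=k\}$, so that $L(n,\lambda)=\sum_{k\leq\lambda}\sigma(n,k)$.  For $q\in(0,1)$ we have
\begin{equation}
\label{eqn:gf}
\sum_{k\geq0}\sigma(n,k)q^k=\Big(\frac{1+q}{1-q}\Big)^n.
\end{equation}
A point of norm $k-1$ has at least $n$ lattice neighbors of norm $k$, and a point of norm $k$ has at most $k$ neighbors of norm $k-1$.  Thus
\begin{equation}
\label{eqn:ratio}
\sigma(n,k-1)\leq\tfrac{k}{n}\,\sigma(n,k).
\end{equation}

\section{Solvability with an L1-Constraint in an Arbitrary Basis}
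\label{section:main}

We begin with an inequality for lattice sums and use it to bound the numbers $N_k$.  The bound on $N_n$ controls the number of oracle steps, and the bounds for $k<n$ control the cost of finding the feasible points.

\subsection{Bounding Lattice Sums of Gaussian Mixtures}

We need two known results.

\begin{proposition}[Faulhuber and Steinerberger \cite{faulhuber2017}]
\label{prop:fs}
The function $s\theta'(s)/\theta(s)$ is increasing on $(0,\infty)$.  Equivalently, $v\mapsto\log\theta(e^v)$ is convex on $\R$.
\end{proposition}

\begin{proposition}[Weyl's Majorization \cite{weyl1949}]
\label{prop:weyl}
Let $R$ be an invertible triangular matrix, and let $\mu_1,\ldots,\mu_n$ be the eigenvalues of $R^\top R$.  Then $(\log R_{ii}^2)_i$ is majorized by $(\log\mu_i)_i$.  Hence $\sum_i\varphi(\log R_{ii}^2)\leq\sum_i\varphi(\log\mu_i)$ for every convex $\varphi:\R\to\R$.
\end{proposition}

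To handle projections, call a set $P\subset\R^n$ \emph{$k$-integral} if the map $x\mapsto(x_1,\ldots,x_k)$ sends $P$ injectively into $\Z^k$.  In particular, $\Z^n$ is $n$-integral.

\begin{lemma}
\label{lem:gauss}
If $P$ is $k$-integral and $d_1,\ldots,d_m>0$, then
\begin{equation}
\label{eqn:gauss}
\sum_{x\in P}\exp\Big(-\sum_{j=1}^md_j(Ax-b)_j^2\Big)\leq\prod_{j=1}^m\theta(d_j)^{\tau_j}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=\mathrm{diag}(d_1,\ldots,d_m)$, and factor the positive definite matrix $A^\top\Delta A$ as $R^\top R$ with $R$ lower triangular.  If $x^0$ minimizes $\sum_jd_j(Ax-b)_j^2$ over $\R^n$, then
\begin{equation*}
\sum_jd_j(Ax-b)_j^2\geq\|R(x-x^0)\|_2^2\geq\sum_{i=1}^kR_{ii}^2(x_i-\zeta_i)^2,
\end{equation*}
where $\zeta_i$ is a function of $x_1,\ldots,x_{i-1}$ only.  Sum over the integers $x_k,x_{k-1},\ldots,x_1$ in this order, applying (\ref{eqn:shift}) each time.  This bounds the left side of (\ref{eqn:gauss}) by
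\begin{equation}
\label{eqn:pivots}
\prod_{i=1}^k\theta(R_{ii}^2)\leq\prod_{i=1}^n\theta(R_{ii}^2)\leq\prod_{i=1}^n\theta(\mu_i),
\end{equation}
where $\mu_1\leq\cdots\leq\mu_n$ are the eigenvalues of $A^\top\Delta A$.  The first inequality uses $\theta\geq1$, and the second uses Propositions \ref{prop:fs} and \ref{prop:weyl}.

Now write $A=QG$, where $G=(A^\top A)^{1/2}$ and $Q$ has orthonormal columns.  Let $M=Q^\top\Delta Q$ have eigenvalues $\nu_1\leq\cdots\leq\nu_n$ and orthonormal eigenvectors $v_1,\ldots,v_n$.  The matrix $A^\top\Delta A=GMG$ has the same eigenvalues as $M^{1/2}G^2M^{1/2}$, and $M^{1/2}G^2M^{1/2}\succeq M$ because $A$ is expansive.  So $\mu_i\geq\nu_i$, which gives $\theta(\mu_i)\leq\theta(\nu_i)$.

We have $\nu_i=\sum_j(Qv_i)_j^2d_j$.  The coefficients satisfy $\sum_j(Qv_i)_j^2=1$ and $\sum_i(Qv_i)_j^2=(QQ^\top)_{jj}=\tau_j$.  Convexity of $\log\theta$ therefore yields
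\begin{equation*}
\sum_i\log\theta(\nu_i)\leq\sum_{i,j}(Qv_i)_j^2\log\theta(d_j)=\sum_j\tau_j\log\theta(d_j).
\end{equation*}
Together with (\ref{eqn:pivots}), this proves the lemma.
\end{proof}

The right side of (\ref{eqn:gauss}) is a product over $j$, so it can be averaged over independent choices of the $d_j$.

\begin{theorem}
\label{thm:mix}
Let $A$ be expansive, and let $\phi_1,\ldots,\phi_m$ be Gaussian mixtures that are summable over $\Z$.  For every $b\in\R^m$ and every $k$-integral set $P$ we have
\begin{equation}
\label{eqn:mix}
\sum_{x\in P}\prod_{j=1}^m\phi_j\big((Ax-b)_j\big)\leq\prod_{j=1}^m\Big(\sum_{l\in\Z}\phi_j(l)\Big)^{\tau_j}.
\end{equation}
In particular, (\ref{eqn:lp}) holds for all $t>0$ and $0<p\leq2$.
\end{theorem}

\begin{proof}
Write $\phi_j(u)=\E\,e^{-D_ju^2}$ with independent $D_1,\ldots,D_m$.  By Tonelli's theorem and Lemma \ref{lem:gauss}, the left side of (\ref{eqn:mix}) is at most $\prod_j\E[\theta(D_j)^{\tau_j}]$.  Since $\tau_j\in[0,1]$, Jensen's inequality bounds this by $\prod_j(\E\,\theta(D_j))^{\tau_j}$, and $\E\,\theta(D_j)=\sum_l\phi_j(l)$.  For (\ref{eqn:lp}), take $P=\Z^n$ and $\phi_j(u)=e^{-t|u|^p}$, and use $\sum_j\tau_j=n$.
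\end{proof}

\begin{remark}
Suppose $A$ is an isometry onto a subspace $E\subseteq\R^m$ and $b=0$.  Multiplying (\ref{eqn:lp}) by $t^{n/p}$ and letting $t\to0$ turns both sums into integrals.  After division by $\Gamma(1+n/p)$, the result is the Meyer--Pajor inequality $\mathrm{vol}_n(\cB_p^m\cap E)\leq\mathrm{vol}_n(\cB_p^n)$.
\end{remark}

\begin{remark}
The range of $p$ is best possible.  If $p>2$ and $A$ is orthogonal but not a signed permutation, then some column has $\|a_i\|_p<1$.  So (\ref{eqn:lp}) fails for $b=0$ and large $t$.
\end{remark}

\subsection{Counting Integer Points in an Arbitrary Basis}

\begin{theorem}
\label{thm:count}
For all $k\in[n]$, $\lambda>0$, and $q\in(0,1)$ we have
\begin{equation}
\label{eqn:chernoff}
N_k\leq q^{-\lambda}\Big(\frac{1+q}{1-q}\Big)^n.
\end{equation}
If $\lambda$ is a positive integer, then
\begin{equation}
\label{eqn:count}
N_k\leq9\sqrt{\min\{n,\lambda\}}\cdot L(n,\lambda).
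\end{equation}
\end{theorem}

\begin{proof}
Choose one point of $\cK$ above each integer point of the projection.  These points form a $k$-integral set of size $N_k$, and each satisfies $q^{\|Ax-b\|_1}\geq q^\lambda$.  Theorem \ref{thm:mix} with $\phi_j(u)=q^{|u|}$ gives (\ref{eqn:chernoff}).

For (\ref{eqn:count}), take $q=L(n,\lambda)/L(n,\lambda+1)<1$.  Summing (\ref{eqn:ratio}) over the norms $1,\ldots,\lambda+1$ shows $q\leq(\lambda+1)/n$, and hence $nq\leq2\min\{n,\lambda\}$.  Let $W$ be the sum of $n$ Bernoulli variables of mean $q/(1+q)$ and $n+1$ geometric variables with probabilities $(1-q)q^l$ for $l\geq0$, all independent.  Comparing generating functions with (\ref{eqn:gf}) gives
\begin{equation}
\label{eqn:W}
\Prob(W=l)=L(n,l)\,q^l\,\frac{(1-q)^{n+1}}{(1+q)^n}.
\end{equation}
This sequence is log-concave, being a convolution of log-concave sequences without internal zeros \cite{hoggar1974}.  Its values at $\lambda$ and $\lambda+1$ agree, so $\rho=\Prob(W=\lambda)$ is its maximum.

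Adding an independent uniform variable on $[0,1]$ to $W$ produces a density bounded by $\rho$, and any such density has variance at least $1/(12\rho^2)$.  Thus $\rho^{-2}\leq1+12\,\mathrm{Var}(W)$, where
\begin{equation*}
\mathrm{Var}(W)=\frac{nq}{(1+q)^2}+\frac{(n+1)q}{(1-q)^2}\leq\frac{3nq}{(1-q)^2}.
\end{equation*}
By (\ref{eqn:W}), the right side of (\ref{eqn:chernoff}) equals $L(n,\lambda)(1-q)/\rho$.  The result follows since $(1-q)^2/\rho^2\leq1+36nq\leq73\min\{n,\lambda\}$.
\end{proof}

\begin{remark}
The choice $q=\lambda/(2n+\lambda)$ in (\ref{eqn:chernoff}) gives the simpler bound $N_k\leq(e+2en/\lambda)^\lambda$ for every real $\lambda>0$.
\end{remark}

For a fixed radius that is not an integer, the exponent can be rounded down at the price of a much larger constant.

\begin{proposition}
\label{prop:floor}
For each $\lambda>0$ there is a constant $C_\lambda$, depending only on $\lambda$, such that $N_k\leq C_\lambda n^{\lfloor\lambda\rfloor}$ for all $k\in[n]$.
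\end{proposition}

\begin{proof}
Assume $\cK$ is centered.  Put $r=\lfloor\lambda\rfloor+1$, fix $\eta>0$ with $r(1-\eta)>\lambda(1+r\eta)$, and define $J_i$ by (\ref{eqn:J}).  Let $z\in\Z^k$ be the projection of some $x\in\cK$.  We have $|z_i|\leq2|z_i-c_i|$ and $|c_i|\leq|z_i-c_i|$.  So (\ref{eqn:center}) shows that $\|z\|_2\leq2\lambda$, and that $H=\{i\leq k:|c_i|\geq\eta\}$ has at most $\lambda^2\eta^{-2}$ elements.

Let $I$ be a maximal subset of $\mathrm{supp}(z)\setminus H$ whose sets $J_i$ are pairwise disjoint.  Suppose $\#I\geq r$, and let $v\in\R^n$ equal $\mathrm{sign}(z_i)$ on $r$ indices of $I$ and zero elsewhere.  Then
\begin{equation*}
r(1-\eta)\leq\langle v,x-c\rangle\leq\lambda\|B^\top v\|_\infty\leq\lambda(1+r\eta),
\end{equation*}
which is a contradiction.  So $\#I\leq\lfloor\lambda\rfloor$, and there are at most $(n+1)^{\lfloor\lambda\rfloor}$ choices of $I$.  By maximality, $\mathrm{supp}(z)$ lies in a set that is determined by $I$ and has at most $\lambda^2\eta^{-2}+\lambda(1+\eta^{-4})$ elements.  As $\|z\|_2\leq2\lambda$, the number of $z$ for each $I$ is bounded in terms of $\lambda$.
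\end{proof}

\subsection{Algorithm for an L1-Constraint in an Arbitrary Basis}

\begin{algorithm}[t]
\caption{Solve integer programs with an L1-constraint in an arbitrary basis}
\label{alg:search}
\begin{algorithmic}
\State $f^*:=+\infty$
\State \textbf{if} $\cK\neq\emptyset$ \textbf{then} \Call{Search}{$0$}
\Procedure{Search}{$k$}
\If{$k<n$}
\State $\mathcal{F}:=\{x\in\cK:x_i=z_i\text{ for all }i\leq k\}$
\State $l:=\min_{x\in\mathcal{F}}x_{k+1}$ and $u:=\max_{x\in\mathcal{F}}x_{k+1}$
\ForAll{$z_{k+1}\in[l,u]\cap\Z$}
\State \Call{Search}{$k+1$}
\EndFor
\ElsIf{$g(z)\leq0$ and $f(z)<f^*$}
\State $x^*:=z$ and $f^*:=f(z)$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

The enumeration by multisets and signs in \cite{mintz2016} is specific to the standard basis.  Algorithm \ref{alg:search} instead fixes one variable at a time, in the manner of Land and Doig \cite{land1960}.  Such a search can spend most of its time on partial assignments that have no integer completion.  Our bounds on projections limit the number of these dead ends.  Below, an oracle step is one evaluation of $f$ and $g$.

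\begin{theorem}
\label{thm:alg}
Suppose $A,b,\lambda$ are rational and $A$ is expansive.  Then Algorithm \ref{alg:search} solves (\ref{eqn:ip}) with $N$ oracle steps.  Its remaining work consists of linear programs of polynomial size.  Their number is $O(n^{\lfloor\lambda\rfloor+1})$ for each fixed $\lambda$, and is at most $18n\sqrt{\min\{n,\lambda\}}\,L(n,\lambda)$ for every integer $\lambda\geq1$.
\end{theorem}

\begin{proof}
The set $\cK$ is compact and convex.  So if $\mathcal{F}$ is nonempty, then the values of $x_{k+1}$ on $\mathcal{F}$ fill the interval $[l,u]$.  By induction on $k$, the calls at depth $k$ correspond bijectively to the integer points in the projection of $\cK$ onto the first $k$ coordinates.  At depth $n$, each point of $\cK\cap\Z^n$ is evaluated once, which proves correctness.

The algorithm solves at most $3+2(N_1+\cdots+N_{n-1})$ linear programs, each in $n+m$ variables.  They have polynomial size because $|z_i-c_i|\leq\lambda$ by (\ref{eqn:center}).  Proposition \ref{prop:floor} and Theorem \ref{thm:count} give the two bounds on their number.
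\end{proof}

\begin{remark}
If $f,g$ are computable in polynomial time, then the algorithm uses polynomial space, and for integer $\lambda$ its running time is $L(n,\lambda)$ times a polynomial in the input size whose degree does not depend on $\lambda$.  In the oracle model the factor $L(n,\lambda)$ is necessary: when $A=\Id$, $b=0$, and $g\equiv1$, a deterministic algorithm must evaluate every point of the ball before it can report infeasibility.
\end{remark}

\subsection{Weighted L1-Constraints}

Theorem \ref{thm:mix} allows a different mixture in each coordinate, so weights can be handled without replacing them by their minimum.

\begin{corollary}
Let $w_1,\ldots,w_m>0$, and replace $\cK$ by $\{x:\sum_jw_j|(Ax-b)_j|\leq\lambda\}$.  Then the number of calls at each depth of Algorithm \ref{alg:search} is at most
\begin{equation}
\inf_{t>0}\ e^{t\lambda}\prod_{j=1}^m\coth(tw_j/2)^{\tau_j}.
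\end{equation}
\end{corollary}

\begin{proof}
Repeat the proof of (\ref{eqn:chernoff}) with $\phi_j(u)=e^{-tw_j|u|}$, whose sum over $\Z$ is $\coth(tw_j/2)$.
\end{proof}

\begin{remark}
If $A$ is square, then every $\tau_j$ equals one.  We then get the usual generating function bound for the axis-parallel ball with the same weights.
\end{remark}

\subsection{The Exponent under Separation Alone}
\label{sect:sep}

Sudakov's minoration applies whenever the points of $A\Z^n$ are at distance at least one from each other.  Under this weaker hypothesis, the quadratic exponent of \cite{mintz2016} has the correct order.  This follows from the locally dense lattices of Bennett and Peikert \cite{bennett2022}, which are relatives of Craig's lattices.

\begin{proposition}
Let $\lambda\geq2$ be even and let $n\geq\lambda^2$ be prime.  There are $A\in\mathbb{Q}^{n\times n}$ and $b\in\mathbb{Q}^n$ such that $\|Ax\|_2\geq1$ for all nonzero $x\in\Z^n$, and $N\geq\binom{n}{\lambda^2}n^{1-\lambda^2/2}$.  For fixed $\lambda$, this is $\Omega(n^{\lambda^2/2+1})$.
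\end{proposition}

\begin{proof}
Let $k=\lambda^2/2$, and let $\Lambda$ be the lattice of $v\in\Z^n$ with $\sum_iv_i\,i^j\equiv0\pmod n$ for $0\leq j<k$.  By \cite[Theorem 3.1]{bennett2022}, every nonzero $v\in\Lambda$ has $\|v\|_1\geq2k$, and hence $\|v\|_2\geq\lambda$.  The binary vectors with $\lambda^2$ ones all give the same sum for $j=0$, so they lie in at most $n^{k-1}$ cosets of $\Lambda$.  Let $v_0+\Lambda$ be a coset containing the most of them.  Take $\lambda A$ to be a basis of $\Lambda$, and take $b=-v_0/\lambda$.
\end{proof}

\section{Exact Extremality of the Standard Basis}
\label{section:exact}

In this section we remove the factor $9\sqrt{\min\{n,\lambda\}}$ from the bound on $N$ when the dimension is large.  Throughout, $\lambda\leq n$ is a positive integer and
\begin{equation}
\cS=\{x\in\{-1,0,1\}^n:\|x\|_1=\lambda\}.
\end{equation}
We first show that few feasible points lie outside $\cS$.  A competitor to the standard ball must therefore contain almost all of $\cS$, and we show that this forces most columns of $A$ to be exact coordinate vectors.  The remaining columns then lose more points than they gain.

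\subsection{Bounding the Exceptional Points}

The idea is to apply Theorem \ref{thm:mix} to mixtures that are close to $q^{|u|}$ at $u=0,\pm1$ but give extra weight to the points we wish to exclude.

\begin{lemma}
\label{lem:outside}
For every $\epsilon>0$ there is a constant $C$ such that the following holds.  If $n\geq C\lambda^{10}$ and $\cK$ is centered, then at most $\epsilon\cdot\#\cS$ integer points of $\cK$ lie outside $\cS$.
\end{lemma}

\begin{proof}
Set $q=\lambda/(2n)$, $t=\log(1/q)$, and $Z=1+2q+2\lambda q^{4/3}$.  We have $q\leq\lambda^{-9}/(2C)$, so $t$ exceeds any given constant when $C$ is large.  For large $C$ we also have
\begin{equation}
\label{eqn:Z}
\theta(t)\leq\frac{1+q}{1-q}\leq Z,\qquad Z^n\leq e^{\lambda+\lambda^2q^{1/3}}\leq e^{\lambda+1}.
\end{equation}
Let $x\in(\cK\cap\Z^n)\setminus\cS$, and write $y=Ax-b$.  At least one of the four cases below occurs.  We show that each accounts for at most $e\,q^{1/18-\lambda}Z^n$ points.

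\emph{Case 1: $\|x\|_2^2\leq\lambda$.}  We have $\|x\|_1\leq\|x\|_2^2$, with equality only on $\{-1,0,1\}^n$.  Since $x\notin\cS$, it follows that $\|x\|_1\leq\lambda-1$.  By (\ref{eqn:gf}) and (\ref{eqn:Z}) there are at most $q^{1-\lambda}Z^n$ such points.

\emph{Case 2: $\|x\|_2^2\geq\lambda+1$ and $\|y\|_2^2\leq\lambda+\frac16$.}  Let $\alpha=\frac{13}{10}$.  By (\ref{eqn:center}),
\begin{equation*}
\alpha\|x-c\|_2^2-(\alpha-1)\|x\|_2^2\leq\lambda-\tfrac1{12}.
\end{equation*}
So there are at most $q^{1/12-\lambda}\prod_ih(c_i)$ such points, where
\begin{equation*}
h(\gamma)=\sum_{l\in\Z}q^{\alpha(l-\gamma)^2-(\alpha-1)l^2}.
\end{equation*}
By (\ref{eqn:Z}), it suffices to show that $h(\gamma)\leq\theta(t)$ for all $|\gamma|\leq\frac12$ once $t$ exceeds an absolute constant.

If $\frac14\leq|\gamma|\leq\frac12$, then the exponent is at least $\frac1{16}$ for $l=0$.  It is at least $l^2/40$ for $l\neq0$, because $|l-\gamma|\geq|l|/2$.  Hence $h(\gamma)\leq e^{-t/16}+\theta(t/40)-1$, which is less than one for large $t$.  If $|\gamma|\leq\frac14$, then $l^2-2\alpha|l\gamma|\geq l^2/3$.  Using $\cosh v\leq1+\frac12v^2e^{|v|}$, we get
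\begin{align*}
h(\gamma)&=e^{-\alpha t\gamma^2}\sum_le^{-tl^2}\cosh(2\alpha tl\gamma)\\
&\leq e^{-\alpha t\gamma^2}\Big(\theta(t)+\alpha t\gamma^2\cdot2\alpha t\sum_ll^2e^{-tl^2/3}\Big).
\end{align*}
For large $t$ we have $2\alpha t\sum_ll^2e^{-tl^2/3}\leq1\leq\theta(t)$.  Thus $h(\gamma)\leq e^{-\alpha t\gamma^2}(1+\alpha t\gamma^2)\theta(t)\leq\theta(t)$.

For the last two cases, let $\beta\in\{\frac12,1\}$ and define
\begin{equation*}
\psi_\beta(u)=\frac{(1+\beta)u^2}{\beta+u^2},\qquad\phi(u)=q^{\psi_\beta(u)}e^{-|u|/\lambda}.
\end{equation*}
We claim that $\phi$ is a Gaussian mixture.  Indeed,
\begin{equation*}
q^{\psi_\beta(u)}=q^{1+\beta}\sum_{l\geq0}\frac{(t\beta(1+\beta))^l}{l!}(\beta+u^2)^{-l},
\end{equation*}
and each $(\beta+u^2)^{-l}$ is the integral of $e^{-su^2}$ against a nonnegative measure on $s\geq0$.  The resulting measure has total mass $q^{\psi_\beta(0)}=1$.  Multiplication by $e^{-|u|/\lambda}$ adds an independent positive mixing variable, which proves the claim.

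Since $\psi_\beta(\pm1)=1$ and $\psi_\beta(u)\geq\frac43$ for $|u|\geq2$, we have $\sum_{l\in\Z}\phi(l)\leq Z$.  Also $e^{-\|y\|_1/\lambda}\geq e^{-1}$ on $\cK$.  Theorem \ref{thm:mix} therefore gives
\begin{equation}
\label{eqn:tilt}
\#\Big\{x\in\cK\cap\Z^n:\sum_j\psi_\beta(y_j)\leq\lambda-\tfrac1{18}\Big\}\leq e\,q^{\frac1{18}-\lambda}Z^n.
\end{equation}

\emph{Case 3: $\|y\|_\infty>2$.}  For $u\geq0$, the difference $u-\psi_1(u)=u(u-1)^2/(1+u^2)$ is nonnegative.  It is increasing for $u\geq2$ and equals $\frac25$ at $u=2$.  So $\sum_j\psi_1(y_j)\leq\lambda-\frac25$, and (\ref{eqn:tilt}) applies with $\beta=1$.

\emph{Case 4: $\|y\|_\infty\leq2$ and $\|y\|_2^2>\lambda+\frac16$.}  For $0\leq u\leq2$ we have
\begin{equation*}
\frac{4u-u^2}{3}-\psi_{1/2}(u)=\frac{2u(u-1)^2(2-u)}{3(1+2u^2)}\geq0.
\end{equation*}
So $\sum_j\psi_{1/2}(y_j)\leq\frac13(4\|y\|_1-\|y\|_2^2)\leq\lambda-\frac1{18}$, and (\ref{eqn:tilt}) applies with $\beta=\frac12$.

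By (\ref{eqn:Z}), the four cases together contain at most $4e^2q^{1/18}(2en/\lambda)^\lambda$ points.  Since $n\geq\lambda^2$ and $\lambda!\leq e\sqrt\lambda(\lambda/e)^\lambda$, we have
\begin{equation*}
\#\cS=2^\lambda\binom n\lambda\geq\frac{(2n)^\lambda}{2\cdot\lambda!}\geq\frac{(2en/\lambda)^\lambda}{2e\sqrt\lambda}.
\end{equation*}
The ratio of the two counts is at most $8e^3\sqrt\lambda\,q^{1/18}\leq8e^3(2C)^{-1/18}$, which is below $\epsilon$ for large $C$.
\end{proof}

\subsection{Forcing Columns to be Coordinate Vectors}

Every column of $A$ satisfies $\|a_i\|_1\geq\|a_i\|_2\geq1$.  Call $i$ \emph{aligned} if $\|a_i\|_1=1$, and let $T\subseteq[n]$ be the set of indices that are not aligned.  An aligned column equals $\pm e_j$ for some $j$.  In that case the positive semidefinite matrix $A^\top A-\Id$ has a zero in diagonal position $i$, so its whole $i$th row is zero.  This means that all other columns of $A$ vanish in row $j$.

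The next lemma shows that one unaligned column, however close it is to a coordinate vector, typically makes a constant fraction of sign patterns infeasible.  We use a standard consequence of hypercontractivity.

\begin{proposition}
\label{prop:bonami}
If $Y$ is a polynomial of degree at most two in independent uniform signs, then $\Prob(Y\geq\E Y)\geq\frac1{324}$.
\end{proposition}

\begin{proof}
We may assume $\E Y=0$ and $\E Y^2=1$.  Bonami's lemma \cite[Ch.~9]{odonnell2014} states that then $\E Y^4\leq81$.  H\"older's inequality gives $1\leq(\E|Y|)^{2/3}(\E Y^4)^{1/3}$, so $\E|Y|\geq\frac19$.  Hence $\frac1{18}\leq\E\max\{Y,0\}\leq\Prob(Y>0)^{1/2}$.
\end{proof}

\begin{lemma}
\label{lem:align}
Let $n\geq2$, let $x$ be uniform on $\cS$, and let $I$ be its support.  Then
\begin{equation}
\Prob(I\cap T\neq\emptyset)\leq324\,\Prob(x\notin\cK)+\frac{16\lambda^6}{n-1}.
\end{equation}
\end{lemma}

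\begin{proof}
Define $J_i$ by (\ref{eqn:J}) with $\eta=1/(2\lambda)$.  Since $BA=\Id$,
\begin{equation*}
\kappa_i:=\sum_{j\in J_i}|A_{ji}|+\eta\sum_{j\notin J_i}|A_{ji}|\geq\sum_j|B_{ij}||A_{ji}|\geq1.
\end{equation*}
The first inequality is strict unless $a_i$ vanishes outside $J_i$, and in that case $\kappa_i=\|a_i\|_1$.  Therefore $\kappa_i>1$ for all $i\in T$.

Put $J=\bigcup_{i\in I}J_i$.  Call $I$ \emph{generic} if the sets $J_i$ with $i\in I$ are pairwise disjoint and
\begin{equation}
\label{eqn:generic}
\sum_{j\notin J}|A_{ji}|\geq\frac12\sum_{j\notin J_i}|A_{ji}|\quad\text{for all }i\in I.
\end{equation}
Each $J_i$ meets at most $16\lambda^4$ of the other sets, so disjointness fails with probability at most $8\lambda^6/(n-1)$.  Conditionally on $i\in I$, each $j\notin J_i$ lies in $J$ with probability at most $\lambda\eta^{-2}/(n-1)$.  By Markov's inequality, (\ref{eqn:generic}) fails for this $i$ with conditional probability at most $8\lambda^3/(n-1)$.  A union bound now shows that $I$ is generic except with probability $16\lambda^6/(n-1)$.

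Condition on a generic $I$ that meets $T$, so that the $x_i$ with $i\in I$ are independent uniform signs.  For $i\in I$, let $\omega_{ji}=1$ if $j\in J_i$, let $\omega_{ji}=1/\lambda$ if $j\notin J$, and let $\omega_{ji}=0$ otherwise.  Then $\sum_{i\in I}\omega_{ji}\leq1$ for every $j$, and so
\begin{equation*}
Y:=\sum_j\Big(\sum_{i\in I}\omega_{ji}\,\mathrm{sign}(A_{ji})\,x_i\Big)(Ax-b)_j\leq\|Ax-b\|_1.
\end{equation*}
This is a polynomial of degree at most two in the signs.  By (\ref{eqn:generic}), its mean satisfies
\begin{equation*}
\E Y=\sum_{i\in I}\sum_j\omega_{ji}|A_{ji}|\geq\sum_{i\in I}\kappa_i>\lambda.
\end{equation*}
Proposition \ref{prop:bonami} shows that $x\notin\cK$ with conditional probability at least $\frac1{324}$.  Averaging over $I$ completes the proof.
\end{proof}

\subsection{Comparison with the Standard Ball}

\begin{theorem}
\label{thm:exact}
There is an absolute constant $C$ with the following property.  If $\lambda$ is a positive integer, $n\geq C\lambda^{10}$, $A\in\R^{m\times n}$ is expansive, and $b\in\R^m$, then
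\begin{equation}
\#\{x\in\Z^n:\|Ax-b\|_1\leq\lambda\}\leq L(n,\lambda).
\end{equation}
Equality holds if and only if every column of $A$ is a signed coordinate vector and $b\in A\Z^n$.
\end{theorem}

\begin{proof}
If $A$ and $b$ have the stated form, then $\cK$ is an integer translate of $\lambda\cB_1^n$, and equality holds.  Now suppose $\cK$ is centered and $N\geq L(n,\lambda)$.  It suffices to prove that $b=0$ and $T=\emptyset$.

Take $\epsilon=10^{-4}$.  Choose $C$ so large that Lemma \ref{lem:outside} applies and $16\lambda^6/(n-1)\leq\frac1{100}$.  Let $x$ be uniform on $\cS$, with support $I$.  Since $N\geq L(n,\lambda)\geq\#\cS$, Lemma \ref{lem:outside} gives $\Prob(x\notin\cK)\leq\epsilon$.  Lemma \ref{lem:align} then gives $\Prob(I\cap T=\emptyset)\geq\frac{19}{20}$.  With $s=\#T$, this probability is at most $(1-s/n)^\lambda\leq e^{-s\lambda/n}$, and hence
\begin{equation}
\label{eqn:small}
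s\lambda/n\leq\log\tfrac{20}{19}<\tfrac1{18}.
\end{equation}

We next show $b=0$.  Fix $j\in[m]$.  At most one aligned column is nonzero in row $j$, and $\frac1{20}+2\epsilon+\frac\lambda n<1$.  So there is an $x\in\cS$ supported on aligned indices such that $(Ax)_j=0$ and both $x$ and $-x$ lie in $\cK$.  For this $x$ we have $\|Ax\|_1=\lambda$.  The triangle inequality in each coordinate other than $j$ gives
\begin{equation*}
2\lambda\geq\|Ax-b\|_1+\|Ax+b\|_1\geq2\lambda+2|b_j|,
\end{equation*}
and so $b_j=0$.

Finally, suppose $s\geq1$.  Let $A_T$ be the matrix of unaligned columns, which is again expansive, and let $F(r)=\#\{z\in\Z^s:\|A_Tz\|_1\leq r\}$.  Put $n'=n-s$.  An aligned column shares its row with no other column, so $\|Ax\|_1=\sum_{i\notin T}|x_i|+\|A_Tx_T\|_1$.  Splitting the standard ball in the same way gives
\begin{equation}
\label{eqn:diff}
N-L(n,\lambda)=\sum_{r=0}^\lambda\sigma(n',\lambda-r)\big(F(r)-L(s,r)\big).
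\end{equation}
The term $r=0$ vanishes.  A nonzero $z$ counted by $F(1)$ would have $\|z\|_2\leq1$, so $A_T$ would have a column of $\ell_1$-norm one.  Hence $F(1)=1$, while $L(s,1)=2s+1$.  For $r\geq2$, applying (\ref{eqn:chernoff}) to $A_T$ with $q=1/(2s+1)$ gives $F(r)\leq e(3s)^r$.

By (\ref{eqn:ratio}), we have $\sigma(n',\lambda-r)\leq(\lambda/n')^{r-1}\sigma(n',\lambda-1)$.  By (\ref{eqn:small}), we have $n'\geq\frac{17}{18}n$ and thus $3s\lambda/n'\leq\frac3{17}$.  Substituting into (\ref{eqn:diff}) yields
\begin{equation*}
\frac{N-L(n,\lambda)}{\sigma(n',\lambda-1)}\leq-2s+3es\sum_{r\geq1}\Big(\frac3{17}\Big)^r=\Big(\frac{9e}{14}-2\Big)s<0.
\end{equation*}
This contradicts $N\geq L(n,\lambda)$, so $T=\emptyset$.
\end{proof}

\begin{remark}
By Theorem \ref{thm:alg} and the remark after it, the deterministic oracle complexity of (\ref{eqn:ip}), in the worst case over all expansive $A$ and all $b$, is exactly $L(n,\lambda)$ for integer $\lambda$ and $n\geq C\lambda^{10}$.
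\end{remark}

\begin{remark}
Neither hypothesis on $\lambda$ can be dropped.  Let $U$ be the rotation of the plane by $\pi/4$, so that $\|Ux\|_1=\sqrt2\|x\|_\infty$.  With $A=U$, $b=U(\frac12,\frac12)^\top$, and $\lambda=5$ we have $N=64$, while $L(2,5)=61$.  So the dimension must be large compared with the radius.  If $A$ is block diagonal with $n/2$ copies of $U$, $b=0$, and $\lambda=\sqrt2$, then $N=4n+1$, while the standard ball has $2n+1$ integer points.  So the theorem does not extend to all real radii.
\end{remark}

\section{Conclusion}

We proved a lattice version of the Meyer--Pajor theorem and used it to compare an L1-constraint in an arbitrary basis with the same constraint in the standard basis.  For integer radii, a change of basis multiplies the number of integer points by at most $9\sqrt{\min\{n,\lambda\}}$.  The same bound holds for coordinate projections, which lets a simple deterministic search solve the integer program.  When $n\geq C\lambda^{10}$, the standard ball is the unique maximizer up to the obvious symmetries.  We have not tried to optimize the exponent $10$, and we do not know whether the factor $9\sqrt{\min\{n,\lambda\}}$ can be replaced by an absolute constant for all $n$ and all integer $\lambda$.

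\end{document}
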